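# A Short Proof of the Sample Complexity Bound for Pure Exploration of Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

## 1 Preliminaries

### 1.1 Problem

There are $n$ base arms and a family $\mathcal{M} \subseteq 2^{[n]}$ of at least two super arms. Each play of arm $e$ returns an independent sample from a 1-sub-Gaussian distribution with unknown mean $w(e)$. This covers rewards in $[0,1]$ and Gaussian rewards of unit variance.

For $x \in \mathbb{R}^n$, write $x(M) = \sum_{e \in M} x(e)$, and call a super arm *$x$-optimal* if it maximizes $x(M)$ over $\mathcal{M}$. We assume that the $w$-optimal super arm $M_*$ is unique. The task is to identify it.

This note gives a short proof of the main theorem of Chen [1], which bounds the sample complexity of the algorithm later published as CLUCB [2]. The proof rests on one inequality, which says that the advantage of including an arm over excluding it is a Lipschitz function of the weights. The only outside result we use is the sub-Gaussian tail bound.

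### 1.2 Exchanges and margins

We write $\triangle$ for symmetric difference.

**Definition 1** (Exchange property). *$\mathcal{M}$ has the $K$-exchange property if, for all $A, B \in \mathcal{M}$ and $e \in A \triangle B$, there is a set $X$ with*
$$e \in X \subseteq A \triangle B, \qquad |X| \le K, \qquad A \triangle X \in \mathcal{M}, \qquad B \triangle X \in \mathcal{M}.$$

This is the exchange condition of [2], where the least such $K$ is called the width.

**Example 1.** *For choosing the top $m$ arms, or one arm from each of $m$ bandits, a single swap gives $K = 2$. For perfect matchings, $X$ is an alternating cycle. Every family has the property with $K = n$.*

**Definition 2** (Margin and hardness). *An arm $e$ is free if it lies in some super arms but not in all. Its margin under $x \in \mathbb{R}^n$ is*
$$g_e(x) = \max_{M \in \mathcal{M}:\, e \in M} x(M) \;-\; \max_{M \in \mathcal{M}:\, e \notin M} x(M),$$
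*and its hardness is $\Delta_e = |g_e(w)|/K$. An arm that is not free has $\Delta_e = \infty$ and contributes zero to sums involving $\Delta_e^{-2}$.*

Thus $|g_e(w)| > 0$ is the gap between $M_*$ and the best super arm that differs from $M_*$ at $e$.

### 1.3 Diff-set classes

The theorem of [1] is phrased in terms of diff-sets. This subsection checks that its hypothesis implies ours and that the two notions of hardness agree. Diff-sets play no further role.

**Definition 3** (Diff-set class [1]). *A diff-set is a pair $b = (b_+, b_-)$ of disjoint sets of arms. It has support $b_+ \cup b_-$ and weight $w(b) = w(b_+) - w(b_-)$. A collection $\mathcal{B}$ of diff-sets with nonempty supports is a diff-set class for $\mathcal{M}$ under two conditions.*

1. *Whenever $M \in \mathcal{M}$ and $b \in \mathcal{B}$ satisfy $b_- \subseteq M$ and $b_+ \cap M = \emptyset$, the result $(M \setminus b_-) \cup b_+$ of applying $b$ to $M$ is in $\mathcal{M}$.*
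2. *For distinct $A, B \in \mathcal{M}$, the pair $(A \setminus B, B \setminus A)$ is a componentwise union of members of $\mathcal{B}$ with disjoint supports, called its pieces.*

*The rank of $\mathcal{B}$ is the largest size of a support. The set $\mathcal{B}_{\mathsf{opt}}$ consists of the diff-sets that can occur as pieces when $A = M_*$.*

**Lemma 1.** *If $\mathcal{M}$ has a diff-set class $\mathcal{B}$ of rank $K$, then it has the $K$-exchange property. Moreover, $\Delta_e$ is the minimum of $w(b)/K$ over the $b \in \mathcal{B}_{\mathsf{opt}}$ whose support contains $e$, as in [1, Definition 18].*

*Proof.* Let $X$ be the support of a piece $b$ of $(A \setminus B, B \setminus A)$. Applying $b$ to $B$ gives $B \triangle X$. Applying all the other pieces to $B$ gives $A \triangle X$. Both sets are therefore in $\mathcal{M}$, and choosing the piece that contains $e$ proves the first claim.

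When $A = M_*$, it follows that $w(b) = w(M_*) - w(M_* \triangle X) \ge |g_e(w)| > 0$ for each $e \in X$. Conversely, given a free arm $e$, let $B$ be the best super arm that differs from $M_*$ at $e$. The pieces then have positive weights with sum $|g_e(w)|$, so the piece containing $e$ has weight at most $|g_e(w)|$. An arm that is not free lies in no piece. $\square$

### 1.4 Confidence bounds

Round $t$ begins when $t$ samples have been drawn in total. At that moment, arm $e$ has been played $n_t(e)$ times and has empirical mean $\bar w_t(e)$.

**Definition 4** (Confidence radius). *For $\delta \in (0,1)$, let*
$$L(t) = \log \frac{4nt^2}{\delta}, \qquad \mathrm{rad}_t(e) = \sqrt{\frac{2L(t)}{n_t(e)}}.$$

**Lemma 2.** *Let $\xi$ be the event that $|\bar w_t(e) - w(e)| \le \mathrm{rad}_t(e)$ for all arms and all rounds. Then $\Pr[\xi] \ge 1 - \delta$.*

*Proof.* The mean of the first $s$ samples of $e$ misses $w(e)$ by more than $\sqrt{2L(s)/s}$ with probability at most $2\exp(-L(s)) = \delta/(2ns^2)$. Summed over $e$ and $s$, this is less than $\delta$. Now take $s = n_t(e)$ and use $L(s) \le L(t)$. $\square$

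## 2 Algorithm and Main Result

### 2.1 Algorithm

Play every arm once. Then run the following steps for $t = n, n+1, \ldots$, breaking ties arbitrarily.

1. Choose a $\bar w_t$-optimal super arm $M_t$.
2. Put $\tilde w_t = \bar w_t - \mathrm{rad}_t$ on $M_t$, and $\tilde w_t = \bar w_t + \mathrm{rad}_t$ outside $M_t$.
3. Choose a $\tilde w_t$-optimal super arm $M_t^+$.
4. If $\tilde w_t(M_t^+) = \tilde w_t(M_t)$, output $M_t$ and stop.
5. Otherwise, play an arm $p_t$ of largest radius in $M_t \triangle M_t^+$.

### 2.2 Main result

**Theorem 1.** *In the setting of Section 1.1, suppose that $\mathcal{M}$ has a diff-set class of rank $K$, or more generally the $K$-exchange property. Let $H = \sum_e \Delta_e^{-2}$. With probability at least $1 - \delta$, the algorithm stops and outputs $M_*$ after $T$ samples, where*
$$T \;\le\; 2n + 72 H \log \frac{144\, nH}{\delta} \;\le\; 2n + 144 \sum_{e \in [n]} \Delta_e^{-2} \log \frac{12\, n}{\Delta_e \delta}. \tag{1}$$

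**Remark 1** (The statement in [1]). This is Theorem 1 of [1], with constants and the cost of initialization made explicit. We use the two-maximization implementation given there, and we correct three misprints.

- The bound is printed with $\log(\Delta_e n/\delta)$, which is negative for small gaps. The factor $\Delta_e$ belongs in the denominator.
- The sampling rule is printed with $\arg\min$. The proof in [1] and its Algorithm 1 both use $\arg\max$.
- The logarithm in the radius is printed outside the square root. Corollary 2 of [1] requires it to be inside. Lemmas 4 and 5 below hold for any radii satisfying $\xi$.

**Remark 2** (Earlier work). The difficulty in Theorem 1 is to show that an arm with $\mathrm{rad}_t(e) < \Delta_e/3$ is not played. In [1] this is Lemma 9. Its proof has three cases, takes up Eqs. (13)–(38), and rests on six lemmas about diff-sets. The published version [2] uses a case analysis of the same kind, and later work such as [4] imports its lemmas. Sharper or incomparable bounds are known for other algorithms [6, 7].

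The closest short argument we know is that of Huang, Ok, Li and Chen [3]. The idea of resetting some coordinates to their true means, used in Lemma 4, appears in their proof. They analyze a different algorithm, which finds every arm whose membership in the optimum varies over the confidence box. Their proof uses the agreement of all these optima on the remaining arms, and it needs a separate comparison to reach a bound in terms of width. Such agreement need not hold outside $M_t \triangle M_t^+$.

The margin is also classical: $x(e) - g_e(x)$ is the threshold in the isolating lemma of Mulmuley, Vazirani and Vazirani [5]. Our contribution is to compare margins by Lemma 3. This replaces the case analysis of [1] and all of its calculations with composed diff-sets, and it keeps the constant $3$.

## 3 Proof of Main Result

**Lemma 3** (Margins are Lipschitz). *Let $e$ be a free arm and let $x, y \in \mathbb{R}^n$. Let $A$ maximize $x$ among the super arms containing $e$, and let $B$ maximize $y$ among those omitting $e$. Then*
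$$g_e(x) - g_e(y) \le K \max_{i \in A \triangle B} |x(i) - y(i)|. \tag{2}$$
*In particular, $|g_e(x) - g_e(y)| \le K \|x - y\|_\infty$.*

*Proof.* Take $X$ from Definition 1. The super arm $A \triangle X$ omits $e$ and the super arm $B \triangle X$ contains it. Hence
$$\begin{aligned}
g_e(x) &\le x(A) - x(A \triangle X) = x(X \cap A) - x(X \cap B),\\
g_e(y) &\ge y(B \triangle X) - y(B) = y(X \cap A) - y(X \cap B).
\end{aligned}$$
Subtracting leaves one term $\pm(x(i) - y(i))$ for each $i \in X$, which proves Eq. (2). The last claim follows by interchanging $x$ and $y$. $\square$

From now on, assume that $\xi$ occurs.

**Lemma 4.** *Let $N$ be $\tilde w_t$-optimal. Let $u$ equal $\tilde w_t$ on $M_t \triangle N$ and $w$ elsewhere. Then $N$ is $u$-optimal.*

*Proof.* By $\xi$, we have $w \ge \tilde w_t$ on $M_t \cap N$ and $w \le \tilde w_t$ outside $M_t \cup N$. So $u - \tilde w_t$ is nonnegative on $N$ and nonpositive outside $N$. Thus $N$ is optimal for both $\tilde w_t$ and $u - \tilde w_t$, and hence for their sum. $\square$

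**Lemma 5.** *If the algorithm stops in round $t$, then $M_t = M_*$. If it plays $e$ in round $t$, then $\Delta_e \le 3\,\mathrm{rad}_t(e)$.*

*Proof.* If it stops, then $M_t$ is $\tilde w_t$-optimal. Lemma 4 with $N = M_t$ has $u = w$, so $M_t = M_*$.

If it plays $e$, put $r = \mathrm{rad}_t(e)$ and take $u$ from Lemma 4 with $N = M_t^+$. No arm of $M_t \triangle M_t^+$ has radius above $r$, so
$$|u - \bar w_t| \le r \ \text{ on } M_t \triangle M_t^+, \qquad \|u - w\|_\infty \le 2r.$$
The set $M_t^+$ is $u$-optimal, the set $M_t$ is $\bar w_t$-optimal, and exactly one of them contains $e$. Label the pairs $(u, M_t^+)$ and $(\bar w_t, M_t)$ as $(x, A)$ and $(y, B)$, in the order that puts $e \in A$. Then $g_e(x) \ge 0 \ge g_e(y)$, and Eq. (2) gives
$$|g_e(u)| \le g_e(x) - g_e(y) \le Kr.$$
By Lemma 3 again,
$$K\Delta_e = |g_e(w)| \le |g_e(u)| + K\|u - w\|_\infty \le 3Kr. \qquad \square$$

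*Proof of Theorem 1.* By Lemmas 2 and 5, it remains to bound the number of samples under $\xi$. Let $t$ be any round that the algorithm reaches. If $e$ was played in a round $s < t$, then Lemma 5 gives $n_s(e) \le 18 L(s) \Delta_e^{-2}$. Hence $n_t(e) \le 1 + 18 L(t) \Delta_e^{-2}$ for every arm. Summing over the arms, we get
$$t \;\le\; n + 36 H \log \frac{2nt}{\delta} \;\le\; n + 36 H \log \frac{144\, nH}{\delta} + \frac{t}{2},$$
where the first step uses $L(t) \le 2\log(2nt/\delta)$ and the second uses $\log z \le z$ at $z = t/(72H)$. So the algorithm stops, and the first inequality of Eq. (1) holds.

Convexity of $z \log z$ gives $H \log H \le \sum_e \Delta_e^{-2} \log(n \Delta_e^{-2})$. Therefore
$$H \log \frac{144\, nH}{\delta} \le \sum_e \Delta_e^{-2} \log \frac{144\, n^2}{\Delta_e^2 \delta} \le 2 \sum_e \Delta_e^{-2} \log \frac{12\, n}{\Delta_e \delta},$$
which is the second inequality. $\square$

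## 4 Beyond Exchanges

The proof of Theorem 1 is complete. It used the exchange property only to obtain Eq. (2), and this leads to a refinement.

Let $P$ be the convex hull of the indicator vectors $\mathbf{1}_M$ of the super arms. Let $\kappa$ be the largest value of $|A \triangle B|$ over adjacent vertices $\mathbf{1}_A, \mathbf{1}_B$ of $P$. Friedlander [8] uses the same parameter to compare the optimality gap of a 0/1 program with its stability radius.

**Theorem 2.** *In the setting of Section 1.1, the conclusion of Theorem 1 holds for every $\mathcal{M}$ with $\Delta_e = |g_e(w)|/\kappa$. Further, $\kappa \le K$ whenever $\mathcal{M}$ has the $K$-exchange property.*

*Proof.* We prove Eq. (2) with $\kappa$ in place of $K$. The super arms $M$ with $A \cap B \subseteq M \subseteq A \cup B$ are the vertices of a face $F$ of $P$. Let $h$ be the margin of $e$ computed over these super arms only. Since they include $A$ and $B$, we have $g_e(x) \le h(x)$ and $g_e(y) \ge h(y)$.

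The function $h$ is continuous and piecewise linear. For $z$ outside finitely many hyperplanes, its two maxima are attained at unique sets $S$ and $S'$, and its gradient is $\mathbf{1}_S - \mathbf{1}_{S'}$. After subtracting $h(z)$ from $z(e)$, these are the only optimal vertices of $F$, so they are adjacent in $P$. The gradient thus has at most $\kappa$ nonzero entries, all equal to $\pm 1$ and indexed by $A \triangle B$. Hence $h(x) - h(y) \le \kappa \max_{i \in A \triangle B} |x(i) - y(i)|$, as required.

For the last claim, let $A$ and $B$ be adjacent and take $X$ from Definition 1. The vertices $A \triangle X$ and $B \triangle X$ have the same midpoint as $A$ and $B$, so they lie on the same edge. This forces $X = A \triangle B$. $\square$

**Example 2.** *Let $n \ge 3$ be odd, and let $\mathcal{M}$ consist of $\emptyset$ and all sets of odd size. The pair $A = [n]$, $B = \emptyset$ forces $K \ge n$.*

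*On the other hand, $\kappa \le 2$. Two odd sets at distance at least $4$ can exchange two coordinates, so they are not adjacent. Nor is $\emptyset$ adjacent to a set $A$ with $|A| \ge 3$, since $\mathbf{1}_A/|A|$ is an average of singletons. Here Theorem 2 reduces $H$ by a factor of at least $n^2/4$.*
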